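# Event-Triggered Parameterized Control of Nonlinear Systems with Finite-Order Gains: Input-to-State Stability and the Choice of Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In event-triggered parameterized control (ETPC), the input between two events is a linear combination of fixed basis functions. For nonlinear plants with an input-to-state stability (ISS) Lyapunov function, the known guarantee is ultimate boundedness, with a bound on the inter-event times (IETs) that vanishes with the disturbance bound. We remove this degeneracy for sufficiently smooth plants that tolerate an actuation error $c\|x\|^N$ near the origin, for some $N$. If the basis spans an explicit space of exponential polynomials, we obtain global ISS without knowledge of the disturbance bound. The IETs then have a positive lower bound that depends only on upper bounds for the initial state and the disturbance. For the class of all such plants whose critical eigenvalues are semisimple and lie in a given finite symmetric set containing zero, the corresponding condition on the basis is also necessary. Polynomial bases of every degree fail already on a planar polynomial plant. Adding splines to the basis yields any prescribed minimum IET, for initial states in a prescribed ball and small disturbances.

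## I. INTRODUCTION

A packet in ETPC carries the coefficients of a whole input signal. For nonlinear plants with disturbances bounded by a known $D$, Rajan and Tallapragada [1, Theorem 7] proved that ETPC gives global uniform ultimate boundedness and a positive minimum IET. Their argument relies on a residual set, sized according to $D$, in which events are disabled. The resulting IET bound tends to zero with $D$, and no bound is obtained for $D=0$. We study when the residual set can be removed, and show that the answer depends on the basis functions.

### A. Literature Review

ETPC was introduced for linear systems in [2], extended to nonlinear systems in [1], and combined with control Lyapunov functions in discrete time in [3]. It is related to generalized hold functions [4]. In contrast to model-based event-triggered control [5], it needs no plant model at the actuator. A systematic choice of the basis is left open in [1].

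With a zero-order hold (ZOH), the standard results that combine asymptotic stability with a minimum IET require the gain from the sampling error to be Lipschitz at the origin [6], [7]. The design in [8] assumes instead that the closed loop vector field is uniformly transversal to the level sets of a Lyapunov function. The closest work beyond these cases is [9], which treats ZOH control of systems with center manifolds. Outside the Lipschitz case, its asymptotic stability result is local and assumes a zero center matrix and a special linear feedback.

We borrow several tools. Waiting times in triggering rules are standard [10]. We use approximate center manifolds [11] and truncated Carleman linearization [12]. Our function $\Lambda$ below has the form of the triggering threshold in [9]. Our basis is analogous to the $k$-fold exosystem of nonlinear output regulation [13].

### B. Contributions

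- Under the hypotheses of [1], we remove the restriction, dependent on the initial state, that [1, Theorem 7] places on its parameter $r$ (Proposition 5).
- Under the additional finite-order and smoothness assumption (A5), an explicit basis gives global ISS with an IET bound that stays positive down to $D=0$. Adding splines gives any prescribed minimum IET on a prescribed ball for small disturbances (Theorem 10). Lipschitz gains are the case $N=1$ of (A5), and analytic data always admit some $N$.
- With one more derivative and a larger basis, the IETs grow at least logarithmically as the state and the relative size of the disturbance tend to zero (Theorem 12).
- For the plant classes described in the abstract, we characterize exactly the bases that serve the whole class. Necessity holds for arbitrary coefficients and arbitrary event times of bounded rate (Theorem 13).

### C. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathrm i$ for the imaginary unit and $\mathbb N_0$ for the non-negative integers. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are as in [14]. A map is $C^{j,1}$ if it is $C^j$ with locally Lipschitz derivatives of order $j$. The positive constants $c$ and $C$ may change from line to line.

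## II. PROBLEM SETUP

This section fixes the plant, the admissible inputs and the goal.

### System Dynamics and Control Law

The plant is
$$\dot x=f(x,u,d),\qquad t\ge t_0=0,\tag{1}$$
with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$ and disturbance $d\in\mathbb R^q$. Let $\Phi=\{\phi_0,\dots,\phi_p\}$ be real functions on $[0,\infty)$, collected in a vector $\phi$. At the event time $t_k$ the actuator receives $\mathbf a(k)\in\mathbb R^{(p+1)\times m}$ and applies
$$u(t_k+\tau)=\mathbf a(k)^\top\phi(\tau),\qquad 0\le\tau<t_{k+1}-t_k.\tag{2}$$
We put $x_k:=x(t_k)$, and $t_{k+1}=\infty$ if no further event occurs.

### Assumptions

The first four assumptions are those of [1].

**(A1)** There are a feedback $\gamma$, a $C^1$ function $V$ and $\alpha_1,\alpha_2,\alpha_3,\rho_1,\rho_2\in\mathcal K_\infty$ with $\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|)$ and
$$\frac{\partial V}{\partial x}f(x,\gamma(x)+e,d)\le-\alpha_3(\|x\|)+\rho_1(\|e\|)+\rho_2(\|d\|).\tag{3}$$

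**(A2)** The maps $f$ and $\gamma$ are locally Lipschitz and vanish at the origin.

**(A3)** The disturbance is measurable and $\|d(t)\|\le D$ for some $D\ge0$.

**(A4)** The $\phi_j$ are $C^1$ and linearly independent on a given interval $[0,T]$, and $\phi_0$ is constant.

Along solutions, $e:=u-\gamma(x)$ is the actuation error. Fix $\sigma\in(0,1)$ and let
$$F(x):=f(x,\gamma(x),0),\qquad \chi_0(s):=\rho_1^{-1}\big(\tfrac\sigma2\alpha_3(s)\big).$$
Thus $\chi_0(\|x\|)$ is the error tolerated in [1]. The next assumption is used only where stated.

**(A5)** For some integer $N\ge1$ and some $c_0>0$, we have $\chi_0(s)\ge c_0s^N$ for small $s$, and $F$ and $\gamma$ are $C^{N-1,1}$ near the origin.

**Proposition 1.** *Let (A1) and (A2) hold, with $F$, $\gamma$ and $V$ real analytic near the origin. Then $\alpha_3,\rho_1,\rho_2$ can be chosen so that (A5) holds.*

*Proof.* By the Łojasiewicz inequality [15], an analytic function with an isolated zero at the origin has modulus at least $c\|x\|^N$ nearby, for some $c$ and $N$. Hence $\frac{\partial V}{\partial x}F\le-c\|x\|^N$ on some ball $\|x\|\le s_1$. Let $a:=\alpha_3(s_1)/2$ and reduce $c$ so that $cs_1^N\le a$.

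Replace $\alpha_3(s)$ by $cs^N$ for $s\le s_1$ and by $cs_1^N\alpha_3(s)/\alpha_3(s_1)$ for $s\ge s_1$. Replace $\rho_1(s)$ by $\max\{\rho_1(s)-a,0\}+Ls$ and $\rho_2(s)$ by $\rho_2(s)+Ls$. If $L\ge2a$, the new inequality (3) follows from the old one whenever $\|x\|\ge s_1$ or $\|e\|+\|d\|\ge1$. In the remaining bounded region it follows from (A2), for $L$ large. The new $\chi_0$ equals $\sigma cs^N/(2L)$ near zero. ∎

### Objective

We seek a basis and an event-triggering rule (ETR), both independent of $D$, that make the closed loop ISS with respect to $d$. The IETs should be uniformly positive for bounded initial states and disturbances. We also want to know which bases make this possible.

## III. DESIGN AND ANALYSIS OF EVENT-TRIGGERED CONTROLLER

We describe the control law and the ETR, analyze the closed loop, and then prove the converse results.

### A. Control Law

The coefficients are computed as in [1]. At $t_k$ the controller simulates the model
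$$\dot{\hat x}=F(\hat x),\qquad \hat x(0)=x_k,\qquad \hat u(\tau):=\gamma(\hat x(\tau)).\tag{4}$$
It takes as the $i$th column of $\mathbf a(k)$ the solution of
$$\min_{a\in\mathbb R^{p+1}}\int_0^T|a^\top\phi-\hat u_i|^2\,d\tau\quad\text{s.t.}\quad|a^\top\phi(0)-\hat u_i(0)|\le\eta(\|x_k\|).\tag{5}$$
This problem is strictly convex and the constant $\hat u_i(0)$ is feasible, so the solution is unique. We denote the planned input by $\bar u(\tau):=\mathbf a(k)^\top\phi(\tau)$, for $\tau\ge0$.

We now construct the basis. Let $\Sigma\subset\mathbb C$ be finite and closed under conjugation. Let $\Sigma_l$ be the set of sums of $l$ elements of $\Sigma$, with repetitions allowed. For integers $M\ge0$ and $\nu\ge1$, define
$$Q_M(s):=\prod_{l=1}^M\ \prod_{\mu\in\Sigma_l}(s-\mu)^{1+l(\nu-1)}.\tag{6}$$
Let $\mathcal E_M(\Sigma,\nu)$ be the space of real solutions of $Q_M(d/d\tau)v=0$. It is $\{0\}$ when the product is empty. For a real matrix $B$ with spectrum $\Sigma$ and largest Jordan block of size $\nu$, we write $\mathcal E_M(B)$.

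**Lemma 2.** *Let $G(y)=By+O(\|y\|^2)$ be a polynomial vector field, and let $\mathbf m(y)$ list the monomials of degrees $1,\dots,M$. There is a matrix $K$ such that*
$$\frac{\partial\mathbf m}{\partial y}G(y)=K\mathbf m(y)+O(\|y\|^{M+1}),$$
*and all entries of $\exp(K\tau)$ belong to $\mathcal E_M(B)$.*

*Proof.* Define $K$ by discarding the terms of degree above $M$. Differentiation along $G$ does not lower degrees, so $K$ is block triangular. The exponential of its $l$th diagonal block represents the substitution $y\mapsto\exp(B\tau)y$ in monomials of degree $l$. Its entries are therefore combinations of $\tau^j\exp(\mu\tau)$ with $\mu\in\Sigma_l$ and $j\le l(\nu-1)$. So the $l$th factor in (6) annihilates that block, and $Q_M(K)=0$. ∎

Let (A5) hold with $N\ge2$, and let $A$ be the Jacobian of $F$ at the origin. Since the model is stable, $A$ has no eigenvalue with positive real part. It is thus similar to $\operatorname{diag}(A_c,A_s)$, where the spectrum of $A_c$ lies on the imaginary axis and $A_s$ is Hurwitz. Either block may be absent. We define the *resonant space*
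$$\mathcal R:=\operatorname{span}\{1\}+\mathcal E_{N-1}(A_c).$$
For $N=1$ we set $\mathcal R:=\operatorname{span}\{1\}$.

**Remark 3.** *(Explicit form).* Let $\Omega\subset\mathbb R$ be finite, with $0\in\Omega=-\Omega$. The sets $\Omega_l$ then increase with $l$. Hence $\mathcal E_{N-1}(\mathrm i\Omega,1)$ is spanned by the real and imaginary parts of
$$\tau^j\exp(\mathrm i\mu\tau),\qquad \mu\in\Omega_l,\quad l\ge1,\quad j\ge0,\quad l+j\le N-1.\tag{7}$$
For $\Omega=\{0\}$ these are the polynomials of degree at most $N-2$. For $\Omega=\{0,\pm\omega\}$ with $\omega\neq0$, the dimension is $N^2-1$, whatever the order of the plant. •

We also use the space $\mathcal S_J$ of $C^1$ functions that are cubic on each of $J$ equal cells of $[0,T]$, with the last piece continued beyond $T$.

### B. Event-Triggering Rule

Choose $\chi\in\mathcal K_\infty$ with $\chi\le\chi_0$. Choose a continuous $\eta\ge0$ with $\sqrt m\,\eta(s)<\chi(s)$ for $s>0$. The ETR is
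$$t_{k+1}=\min\big\{t>t_k:\ \|e\|\ge\chi(\|x\|),\ \ V(x)\ge\epsilon,\ \text{ and }\ (t-t_k\ge h\ \text{ or }\ \|e\|\ge\bar e)\big\}.\tag{8}$$
Here $\epsilon,h,\bar e\ge0$, and we always require that either $\epsilon>0$ or both $h>0$ and $\bar e>0$. The rule waits for a time $h$ unless the error reaches $\bar e$. The closed loop consists of (1), (2), (5) and (8).

Define
$$\Theta(E,D):=\alpha_2\circ\alpha_3^{-1}\Big(\tfrac2\sigma\max\{\rho_1(E),\rho_2(D)\}\Big).$$
The controller of [1] is the case $h=\bar e=0$, $\chi=\chi_0$, $\epsilon=\Theta(0,D)$ and $\sqrt m\,\eta=\rho_1^{-1}(r\frac\sigma2\alpha_3)$.

**Whenever (A5) is assumed, we take $\eta=0$ and $\chi(s)=\min\{\chi_0(s),c_0s^N\}$.**

### C. Analysis of the Event-Triggered Control System

We begin with two estimates that hold for every basis. Put $V_0:=V(x(0))$.

**Lemma 4.** *Under (A1)–(A3) there is $\beta\in\mathcal{KL}$, with $\beta(v,0)=v$, that has the following property. Suppose that $\|e\|\le\max\{\chi(\|x\|),E\}$ at almost all times in $[t',t]$ at which $V(x)\ge\epsilon$. Then*
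$$V(x(t))\le\max\{\beta(V(x(t')),t-t'),\ \epsilon,\ \Theta(E,D)\}.$$

*Proof.* If $V\ge\max\{\epsilon,\Theta(E,D)\}$, both $\rho_1(\|e\|)$ and $\rho_2(D)$ are at most $\frac\sigma2\alpha_3(\|x\|)$. Hence $\dot V\le-\alpha(V)$, where $\alpha$ is a locally Lipschitz class $\mathcal K$ minorant of $(1-\sigma)\alpha_3\circ\alpha_2^{-1}$. Take for $\beta$ the flow of $\dot v=-\alpha(v)$, which is of class $\mathcal{KL}$ [14, Lemma 4.4]. ∎

**Proposition 5.** *Under (A1)–(A4), closed loop solutions exist for all $t\ge0$ and satisfy*
$$V(x(t))\le\max\{\beta(V_0,t),\ \epsilon,\ \Theta(\bar e,D)\}.\tag{9}$$
*For all $R,\bar D\ge0$ there is $\tau_*>0$ such that $t_{k+1}-t_k\ge\tau_*$ for all $k\in\mathbb N_0$, whenever $\|x(0)\|\le R$ and $D\le\bar D$.*

*Proof.* If $\epsilon>0$, let $e_*:=\chi(\alpha_2^{-1}(\epsilon))$ and $h_*:=T$. Otherwise let $e_*:=\bar e$ and $h_*:=\min\{h,T\}$. Put $\chi_*:=\max\{\chi,e_*\}$. An event before $t_k+h_*$ requires $\|e\|\ge\chi_*(\|x\|)$, whereas
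$$\|e(t_k)\|\le\sqrt m\,\eta(\|x_k\|)<\chi_*(\|x_k\|).$$
So (8) is well defined. Lemma 4 with $E=\bar e$ gives (9) on the maximal interval of existence. Thus $x$ and all model trajectories remain in a compact set determined by $R$ and $\bar D$.

Comparison with the feasible constant in (5) bounds the $L^2[0,T]$ norm of $\bar u$. By (A4), $\mathbf a(k)$ is uniformly bounded. Therefore $x$ and $e$ are uniformly Lipschitz on $[t_k,\min\{t_{k+1},t_k+T\})$. On the compact set, $\chi_*$ is uniformly continuous and $\chi_*-\sqrt m\,\eta$ has a positive minimum. Closing this gap takes a uniformly positive time. This gives $\tau_*$, and hence existence for all $t\ge0$. ∎

For $D>0$, Proposition 5 gives both conclusions of [1, Theorem 7] for every $r\in[0,1)$. However, (9) has a positive offset even when $D=0$. We now remove it.

Assume (A5). Until Theorem 10, unmarked constants depend only on the plant data, $\sigma$ and $T$. Those written $C_\Phi$ may also depend on $\Phi$.

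For $N\ge2$, choose linear coordinates $(y,z)$ in which $A=\operatorname{diag}(A_c,A_s)$ and, for some $\lambda>0$,
$$z^\top A_sz\le-2\lambda\|z\|^2,\qquad y^\top A_cy\ge-\tfrac{\lambda}{4N}\|y\|^2.\tag{10}$$
Such coordinates come from the Lyapunov equations for $A_s+2\lambda I$ and $-A_c-\frac\lambda{4N}I$, which are Hurwitz for small $\lambda$.

Let $(F_c,F_s)$ be the Taylor polynomial of $F$ of degree $N-1$. There is a polynomial $\pi(y)=O(\|y\|^2)$ with
$$F_s(y,\pi(y))-\frac{\partial\pi}{\partial y}F_c(y,\pi(y))=O(\|y\|^N).$$
Indeed, its homogeneous parts $\pi_l$ can be found recursively, because all eigenvalues of the map $\pi_l\mapsto\frac{\partial\pi_l}{\partial y}A_cy-A_s\pi_l$ have positive real part. Put
$$w:=z-\pi(y),\qquad G(y):=F_c(y,\pi(y)),\qquad \Lambda(x):=\|y\|^N+\|w\|.$$

Fix a small sublevel set $U:=\{V\le v_1\}$. On $U$, $\|x\|$ is comparable to $\|y\|+\|w\|$. For $x\in U$ and $\|e\|,\|d\|\le1$, Taylor's theorem and (A2) give
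$$\begin{aligned}\dot y&=G(y)+O(\Lambda+\|e\|+\|d\|),\\ \dot w&=A_sw+O(\|x\|\|w\|+\|y\|^N+\|e\|+\|d\|).\end{aligned}\tag{11}$$
For $N=1$ we simply put $\Lambda(x):=\|x\|$.

In both cases $\Lambda$ is Lipschitz on $U$, the set $U$ is invariant for the model, and $|\dot\Lambda|\le C\Lambda$ along the model. Hence
$$c\Lambda(x_k)\le\Lambda(\hat x(\tau))\le C\Lambda(x_k),\qquad x_k\in U,\ \tau\in[0,T].\tag{12}$$

**Lemma 6.** *Let (A1), (A2) and (A5) hold, and let $x_k\in U$. Then $\hat u=P+\varrho$ on $[0,T]$, where the components of $P$ lie in $\mathcal R$, $\varrho(0)=0$, and $\varrho$ has Lipschitz constant at most $C\Lambda(x_k)$.*

*Proof.* For $N=1$ take $P=\hat u(0)$. For $N\ge2$, apply Lemma 2 to $G$ with $M=N-1$. Regard $\gamma$ as a function of $(y,w)$. Let $\Gamma\mathbf m(y)$ be the Taylor polynomial of degree $N-1$ of $\gamma(y,0)$, and put $\tilde\gamma:=\gamma-\Gamma\mathbf m$. By (A5),
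$$\|\partial_y\tilde\gamma\|\le C(\|y\|^{N-1}+\|w\|),\qquad\|\partial_w\tilde\gamma\|\le C.$$
Along the model, (11) gives $\|\dot y\|\le C(\|y\|+\|w\|)$ and $\|\dot w\|\le C\Lambda$. Therefore $\frac d{d\tau}\tilde\gamma=O(\Lambda)$ and $\dot{\mathbf m}=K\mathbf m+O(\Lambda)$. Let $y_k$ be the $y$ coordinate of $x_k$ and set
$$P(\tau):=\Gamma\exp(K\tau)\mathbf m(y_k)+\tilde\gamma(x_k).$$
The claim follows from variation of constants and (12). ∎

The next lemma shows that (5) exploits this decomposition automatically. The controller never computes $\pi$, $K$ or $P$.

**Lemma 7.** *Let (A4) hold and $\eta=0$. Suppose that $\hat u=P+\varrho$ on $[0,T]$, where the components of $P$ lie in $\operatorname{span}\Phi$, $\varrho(0)=0$, and $\varrho$ has Lipschitz constant $L$.*

*(i) The coefficients of $\bar u-P$ are bounded by $C_\Phi\max_{[0,T]}\|\varrho\|$, and $\|\bar u(\tau)-\hat u(\tau)\|\le C_\Phi L\tau$ on $[0,T]$.*

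*(ii) If $\operatorname{span}\Phi=\mathcal R+\mathcal S_J$ on $[0,T]$, then $\|\bar u-\hat u\|\le CL/\sqrt J$ on $[0,T]$, with $C$ independent of $J$.*

*Proof.* We argue componentwise. Since $P$ is feasible in (5), the triangle inequality gives $\|\bar u-P\|_{L^2}\le2\|\varrho\|_{L^2}$. Linear independence then bounds the coefficients. Moreover $\bar u(0)=P(0)$ and the $\phi_j$ are $C^1$. This proves (i).

For (ii), let $S\in\mathcal S_J$ agree with $\varrho$ at the knots and have zero slope there. On each cell, $S$ is a convex combination of its endpoint values, so $|S-\varrho|\le LT/J$. As $P+S$ is feasible, $v:=\bar u-P-S$ satisfies $\|v\|_{L^2}\le2LT^{3/2}/J$.

On each cell $I$, the function $v$ solves one fixed monic linear differential equation with constant coefficients, chosen to annihilate $\mathcal R$ and all cubics. After rescaling $I$ to $[0,1]$, the coefficients of the monic equation lie in a compact set independent of $J$. For coefficients in that set and initial data of unit norm, the maximum norm of the solution is bounded. Its $L^2$ norm is continuous and positive, and so is bounded away from zero. Hence
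$$\max_I|v|\le C|I|^{-1/2}\|v\|_{L^2(I)}\le CL/\sqrt J.$$
Since $\bar u-\hat u=v+S-\varrho$, (ii) follows. ∎

From here on, the basis enters only through the property
$$\|\bar u(\tau)-\hat u(\tau)\|\le\delta\Lambda(x_k)\qquad\text{for all }\tau\in[0,h]\text{ and }x_k\in U.\tag{13}$$

**Lemma 8.** *Let (A1)–(A5) hold. There are $\delta_0,D_0\in(0,1]$ and $C_1>0$ with the following property. If $0<h\le T$, $D\le D_0$, (13) holds with $\delta\le\delta_0$, and $V(x_k)\le v_1/2$, then*
$$\|e(t)\|\le C_1\big(\delta\Lambda(x(t))+hD\big),\qquad t_k\le t<\min\{t_{k+1},t_k+h\}.$$

*Proof.* Put $\Delta:=\|x(t)-\hat x(t-t_k)\|$. As long as $x\in U$, Gronwall's inequality and (13) give $\Delta\le C(\delta\Lambda(x_k)+hD)$. The model stays in $\{V\le v_1/2\}$, so $x$ cannot leave $U$ if $\delta_0$ and $D_0$ are small. It follows that
$$\|e\|\le\delta\Lambda(x_k)+C\Delta\le C(\delta\Lambda(x_k)+hD).$$
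By (12) and the Lipschitz property of $\Lambda$,
$$\Lambda(x_k)\le C\Lambda(x(t))+C(\delta\Lambda(x_k)+hD).$$
For small $\delta_0$, the term $C\delta\Lambda(x_k)$ is absorbed on the left. Substitution gives the claim. ∎

This error can be much larger than $c_0\|x\|^N$, because $\mathcal R$ ignores the stable modes. We show next that the excess consists of a decaying transient and a term proportional to $D$.

**Lemma 9.** *Let (A1)–(A5) hold and $\epsilon=0$. There are $\delta_1,C_2>0$, and for each $\vartheta>0$ a number $e^*(\vartheta)>0$, all independent of $\Phi$ and $h$, with the following property. Suppose that $0<h\le T$, that (13) holds with $\delta\le\delta_1$, that $C_2(\delta+h)\le\vartheta$, and that $0<\bar e\le e^*(\vartheta)$. Then there is $\tilde\beta\in\mathcal{KL}$ such that, for all $x(0)$, $D$ and $t\ge0$,*
$$V(x(t))\le\max\{\tilde\beta(V_0,t),\ \Theta(\vartheta D,D)\}.\tag{14}$$

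*Proof. Step 1: localization.* Take $\delta_1\le\delta_0$ and $v_0\le v_1/2$ such that $\chi(\|x\|)=c_0\|x\|^N\le1$ on $\{V\le v_0\}$. Both numbers are reduced below, independently of $\vartheta$. Once they are fixed, choose $e^*\le\min\{1,\vartheta D_0\}$ with $\Theta(e^*,e^*/\vartheta)\le v_0$.

If $\vartheta D\ge\bar e$, then (14) follows from (9). Suppose therefore that $\vartheta D<\bar e$. Let $t^*$ be the first time at which $\beta(V_0,t)\le v_0$. By (9), $V(x(t))\le v_0$ for $t\ge t^*$. Put $t^\dagger:=0$ if $V_0\le v_0$, and $t^\dagger:=t^*+T$ otherwise.

At any $t\ge t^\dagger$, either the current waiting time has expired, or it began no earlier than $t^*$. By (8) and Lemma 8, we have $\|e\|\le1$ and
$$\|e\|\le\max\{c_0\|x\|^N,\ C_1(\delta\Lambda+hD)\},\qquad t\ge t^\dagger.\tag{15}$$

*Step 2: the stable modes.* Let $N\ge2$. By (15),
$$\|e\|\le C\big(\|y\|^N+(\|x\|+\delta)\|w\|+D\big).$$
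Hence (10) and (11) give, for almost all $t\ge t^\dagger$,
$$\begin{aligned}\tfrac d{dt}\|w\|&\le-2\lambda\|w\|+C_3\big((\|x\|+\delta)\|w\|+\|y\|^N+D\big),\\ \tfrac d{dt}\|y\|^N&\ge-\big(\tfrac\lambda4+C_3\|y\|\big)\|y\|^N-C_3\|y\|^{N-1}(\|w\|+D),\end{aligned}$$
with $C_3$ independent of $v_0$ and $\delta_1$. Set $\kappa:=2C_3/\lambda$. Reduce $v_0$ and $\delta_1$ so that, on $\{V\le v_0\}$,
$$C_3(\|x\|+\delta_1+\kappa\|y\|^{N-1})\le\lambda,\qquad C_3\|y\|\le\lambda/4.$$
Then $W:=\|w\|-\kappa\|y\|^N$ satisfies $\dot W\le-\lambda W+(C_3+\lambda)D$. Since $\Lambda=(1+\kappa)\|y\|^N+W$, we obtain
$$\Lambda(x(t))\le C_4\big(\|x(t)\|^N+\|x(t^\dagger)\|\exp(-\lambda(t-t^\dagger))+D\big)\tag{16}$$
for some $C_4\ge1$. For $N=1$, (16) is trivial with $\lambda=C_4=1$.

*Step 3: the global estimate.* Put $C_2:=3C_1C_4$ and reduce $\delta_1$ so that $C_2\delta_1\le\min\{c_0,1\}$. Inserting (16) in (15) gives
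$$\|e(t)\|\le\max\{\chi(\|x\|),\ \vartheta D,\ \|x(t^\dagger)\|\exp(-\lambda(t-t^\dagger))\},\qquad t\ge t^\dagger.$$
Before $t^\dagger$ we have $\|e\|\le\max\{\chi(\|x\|),1\}$. The time $t^\dagger$ is a nondecreasing function of $V_0$ that vanishes for $V_0\le v_0$. Also $\|x(t^\dagger)\|\le\alpha_1^{-1}(V_0)$. So there is $b\in\mathcal K_\infty$ such that
$$\|e(t)\|\le\max\{\chi(\|x\|),\ \vartheta D,\ b(V_0)\exp(-\lambda t)\},\qquad t\ge0.$$
Apply Lemma 4 on $[0,t/2]$ and then on $[t/2,t]$, using $\beta(v,\cdot)\le v$. This yields (14) with
$$\tilde\beta(v,t):=\max\Big\{\beta\big(\max\{v,\Theta(b(v),0)\},\tfrac t2\big),\ \Theta\big(b(v)\exp(-\tfrac{\lambda t}2),0\big)\Big\}.$$
Since $\tilde\beta\ge\beta$, the same function covers the case $\vartheta D\ge\bar e$. ∎

We can now state the main result.

**Theorem 10.** *(ISS with a minimum inter-event time). Let (A1)–(A5) hold and $\epsilon=0$.*

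*(i) Suppose that $\operatorname{span}\Phi$ contains $\mathcal R$ on $[0,T]$. For every $\vartheta>0$ and all sufficiently small $h,\bar e>0$, chosen independently of $x(0)$ and $D$, the closed loop satisfies the global ISS estimate (14). All IETs are bounded below by a positive number that depends only on upper bounds for $\|x(0)\|$ and $D$. In particular, the origin is globally asymptotically stable when $d=0$.*

*(ii) Let $T,R>0$ be arbitrary. There are an integer $J$ and $\vartheta,\bar e,D_1>0$ such that the conclusions of (i) hold with $\operatorname{span}\Phi=\mathcal R+\mathcal S_J$ and $h=T$. In addition, every IET is at least $T$ whenever $\|x(0)\|\le R$ and $D\le D_1$.*

*Proof.* (i) By Lemmas 6 and 7(i), property (13) holds with $\delta=C_\Phi h$. For small $h$ and $\bar e$, Lemma 9 gives (14). Proposition 5 gives the IET bound.

(ii) Fix $\vartheta:=C_2(\delta_1+T)$ and $\bar e:=e^*(\vartheta)$, which do not depend on $J$. By Lemmas 6 and 7(ii), property (13) holds with $h=T$ and $\delta=C/\sqrt J$. So Lemma 9 and Proposition 5 apply for large $J$.

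Now let $\|x(0)\|\le R$ and $D\le1$. By (9), the plant and the model stay in a compact sublevel set independent of $J$. There $\hat u$ has a uniform Lipschitz constant. Lemma 7(ii) with $P=\hat u(0)$ and Gronwall's inequality give
$$\|e(t)\|\le C_R(J^{-1/2}+D),\qquad t_k\le t<\min\{t_{k+1},t_k+T\},$$
with $C_R$ independent of $J$. For large $J$ and small $D_1$ this is at most $\bar e/2$. Then (8) allows no event before $t_k+T$. ∎

**Remark 11.** *(Comparison with [1]).* The IET bound in the proof of [1, Theorem 7] is at most a constant times $\rho_1^{-1}(\rho_2(D))$. The bound in Theorem 10 is uniform over $D\in[0,\bar D]$. If $\rho_1(\vartheta D)\le\rho_2(D)$, the ultimate bound in (14) is exactly that of [1], although $D$ is now unknown to the controller.

The dependence of the IET bound on the initial state cannot be removed in general. The plant $\dot z=-z$, $\dot y=z^2y+y^3+u+d$ satisfies (A1), (A2) and (A5) with $\gamma=-y-z^2y-y^3$ and $N=1$. Start from $(z,y)=(R,0)$ and apply the same input under $d=D$ and $d=-D$, with $D>0$. The difference $\Delta$ of the two values of $y$ obeys $\dot\Delta\ge z^2\Delta+\Delta^3/4+2D$. Its escape time tends to zero as $R\to\infty$. Any controller that keeps both solutions bounded must transmit before that time under one of the two disturbances. •

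Including the stable eigenvalues and one more order in the basis makes the IETs grow.

**Theorem 12.** *(Growth of the inter-event times). Let (A1)–(A5) hold, with $F$ and $\gamma$ of class $C^{N,1}$ near the origin. Let $\operatorname{span}\Phi=\operatorname{span}\{1\}+\mathcal E_N(A)$, where $A$ is the Jacobian of $F$ at the origin. There are $c,\zeta_0>0$ such that, for all admissible $\epsilon,h,\bar e$ and all $x_k\ne0$,*
$$\zeta:=\|x_k\|+\frac{D}{\|x_k\|^N}\le\zeta_0\quad\Longrightarrow\quad t_{k+1}-t_k\ge c\ln\frac1\zeta .$$

*Proof.* Here constants may depend on $\Phi$. Put $s:=\|x_k\|$. Apply Lemma 2 with $M=N$ to the Taylor polynomial of $F$ of degree $N$. Write $\gamma=\Gamma\mathbf m(x)+\tilde\gamma$ with $\tilde\gamma=O(\|x\|^{N+1})$. On a small ball $\|x\|\le s_0$, we have $\chi(\|x\|)=c_0\|x\|^N\le1$ and, for $\|e\|,\|d\|\le1$,
$$\dot{\mathbf m}=K\mathbf m+O(\|x\|^{N+1}+\|e\|+\|d\|).\tag{17}$$
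Let $P(\tau):=\Gamma\exp(K\tau)\mathbf m(x_k)+\tilde\gamma(x_k)$. Applied to the model, (17) gives $\|\hat u-P\|\le Cs^{N+1}$ on $[0,T]$. The basis functions grow at most exponentially, so Lemma 7(i) gives $\|\bar u-P\|\le C\exp(C\tau)s^{N+1}$ for all $\tau\ge0$.

Follow the plant under $\bar u$, with time $\tau$ measured from $t_k$. Let $\tau^*$ be the first time at which $\|e\|=c_0\|x\|^N$ or $\|x\|=s_0$. No event occurs before $\tau^*$. Up to that time, $\|\dot x\|\le L(\|x\|+D)$ for a constant $L$. Since $D\le\zeta s\le s$,
$$s(\exp(-L\tau)-\zeta)\le\|x\|\le2s\exp(L\tau).$$
Variation of constants in (17) now gives
$$\|e(\tau)\|\le C\exp(C\tau)(s^{N+1}+D)+C\int_0^\tau\exp(C(\tau-\theta))\|e(\theta)\|\,d\theta.$$
By Gronwall's inequality, $\|e\|\le C_5\exp(C_5\tau)\zeta s^N$.

Take $c:=1/(2C_5+2NL)$ and $\zeta_0\le1/4$. For $\tau\le\min\{\tau^*,c\ln(1/\zeta)\}$ we obtain $\|x\|\ge\frac s2\exp(-L\tau)$, and hence
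$$\|e\|\le2^NC_5\sqrt\zeta\,\|x\|^N,\qquad 0<\|x\|\le2\sqrt\zeta.$$
For small $\zeta_0$, neither condition defining $\tau^*$ is met on this interval. ∎

In particular, take $d=0$ and the parameters of Theorem 10(i), which applies because this basis spans $\mathcal R$. Unless the events stop or the state reaches the origin, the IETs tend to infinity.

### D. Necessity of the Resonant Functions

Let $N\ge2$ and let $\Omega$ be as in Remark 3. Denote by $\mathscr P(\Omega,N)$ the class of plants, of any state and input dimensions, that satisfy (A1), (A2) and (A5) with this $N$ and whose $A_c$ is diagonalizable over $\mathbb C$ with spectrum in $\mathrm i\Omega$.

An event sequence has *bounded rate* if, for some $k_0$, every interval of length one contains at most $k_0$ events. This is weaker than having a positive minimum IET.

**Theorem 13.** *(Characterization of the bases). Let $\Phi$ be a finite set of $C^1$ functions that contains a nonzero constant. The following are equivalent.*

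*(a) For some $T>0$, $\operatorname{span}\Phi$ contains $\mathcal E_{N-1}(\mathrm i\Omega,1)$ on $[0,T]$.*

*(b) Every plant in $\mathscr P(\Omega,N)$ is made ISS by some controller of the form (2), with IETs uniformly positive for bounded initial states and disturbances.*

*(c) For every polynomial plant in $\mathscr P(\Omega,N)$ with $d=0$, and every initial state, some input (2) with events of bounded rate gives $x(t)\to0$.*

*Proof.* Given (a), discard the functions that are redundant on $[0,T]$, keeping the constant. Theorem 10(i) then gives (b). Clearly (b) implies (c).

Suppose that (a) fails. There are finitely many functions (7), so one of them, $\tau^j\exp(\mathrm i\mu\tau)$, lies outside the complex span of $\Phi$ on $[0,h]$ for every $h>0$. Write $\mu=\omega_1+\dots+\omega_l$ with $\omega_b\in\Omega$ and $l+j\le N-1$. We construct a plant that violates (c).

*Step 1: the plant.* The state consists of $\xi\in\mathbb R$ and $z_{ab}\in\mathbb C$, for $1\le a\le p+2$ and $1\le b\le l$. The inputs are $u_a\in\mathbb C$, each regarded as two real inputs. Put $\gamma_a(x):=\prod_bz_{ab}$, $s:=\|x\|$ and $\psi(s):=s^{2N}$. Define
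$$\dot\xi=g\xi+d_0,\qquad \dot z_{ab}=\big(g+\mathrm i\omega_b+\mathrm ia\xi/l\big)z_{ab}+d_{ab},\qquad g:=\|u-\gamma(x)\|^2-\psi(s).\tag{18}$$
For $V=s^2/2$ we have $\dot V\le s^2\|e\|^2-s^2\psi(s)+s\|d\|$. Let $\tilde\psi(s):=s\psi(s)$. Distinguishing whether $4\|e\|^2\le\psi(s)$, and whether $4\|d\|\le\tilde\psi(s)$, gives (3) with
$$\alpha_3(s)=\tfrac12s^2\psi(s),\qquad\rho_1(v)=v^2\big(\psi^{-1}(4v^2)\big)^2,\qquad\rho_2(v)=v\,\tilde\psi^{-1}(4v).\tag{19}$$
Thus $\chi_0$ is a positive multiple of $s^N$. The Jacobian is diagonalizable with eigenvalues $0$ and $\pm\mathrm i\omega_b$. So (18) is a polynomial plant in $\mathscr P(\Omega,N)$.

Take $d=0$ and an initial state with $\xi$ and all $z_{ab}$ nonzero. Then $\dot s=gs$, and the ratios $\xi/s$ and $|z_{ab}|/s$ are nonzero constants. The function $Y:=s^{-2N}$ satisfies
$$\dot Y\le2N\big(1-\|e\|^2Y\big).\tag{20}$$
Equality holds here, but we use only the inequality. Suppose that $s\to0$ under an input (2) with events of bounded rate. Constants below may depend on $\Phi$, $k_0$ and $x(0)$.

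*Step 2: windows.* Let $h:=1/(k_0+1)$. Call an interval with no event in its interior

- a *short window* if it has the form $[t_k,t_k+h]$;
- a *long window* if it has the form $[t',t'+2\pi/|\xi(t')|]$.

Within one time unit of any event, a short window begins. At any time $t$, either a long window begins or an event occurs within $2\pi/|\xi(t)|$. So if $s(t)\le1$, some window begins in $[t,t+C/s(t)]$.

*Step 3: the effect of one window.* Consider a window beginning at $t'$, and let $s',\xi',Y'$ be the values at $t'$. Assume that $s'$ is small. The length $H$ of the window is at most $C/s'$. We claim that, for a constant $c_2>0$,
$$Y\le Y'-c_2/s'^2\quad\text{at some time in the window.}\tag{21}$$
We may assume that $Y>Y'-1/s'^2$ throughout, since otherwise there is nothing to prove. By (20), also $Y\le Y'+C/s'$. Hence $s/s'=\xi/\xi'=1+O(s'^{\,2N-2})$ on the window. The argument of $\gamma_a$ has derivative $\mu+a\xi$, and its modulus is a constant multiple of $s^l$. Therefore
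$$\gamma_a(x(t'+\tau))=\gamma_a(x(t'))\Big(\exp(\mathrm i(\mu+a\xi')\tau)+O(s'^{\,2N-2})\Big),\qquad|\gamma_a(x(t'))|\ge cs'^{\,l}.\tag{22}$$

For a short window, let $\Pi$ project $L^2[0,h]$ orthogonally onto the complement of the complex span of $\Phi$. Then $\Pi$ annihilates $u_1(t'+\cdot)$. Moreover
$$\Pi\exp(\mathrm i(\mu+\xi')\tau)=\sum_{r\ge0}\frac{(\mathrm i\xi')^r}{r!}\,\Pi\big(\tau^r\exp(\mathrm i\mu\tau)\big).$$
The coefficient with $r=j$ is nonzero, so this series has norm at least $c|\xi'|^j$ for small $\xi'$. Since $j<2N-2$, (22) gives $\|e\|_{L^2}\ge cs'^{\,l+j}\ge cs'^{\,N-1}$.

For a long window, the $p+2$ functions $\exp(\mathrm i(\mu+a\xi')\tau)$ are orthonormal for the measure $d\tau/H$. All $u_a(t'+\cdot)$ lie in one complex space of dimension at most $p+1$. By Bessel's inequality, the squared distances of the exponentials from that space sum to at least one. So (22) gives $\|e\|_{L^2}\ge c\sqrt H\,s'^{\,l}\ge cs'^{\,N-1}$.

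In both cases $Y\ge Y'/2$ on the window. Integrating (20) shows that $Y\le Y'+C/s'-c/s'^2$ at its end. This proves (21).

*Step 4: contradiction.* By (20) and (21), $Y\le Y'-c_2/s'^2+C/s'<Y'$ at the end of the window. Hence $s>s'$ there, and another window begins within a time $C/s'$. At its beginning, with a larger $C$,
$$Y\le Y'-c_2/s'^2+C/s'\le Y'-1.$$
Since $s\to0$, this applies to all sufficiently late windows. Iterating makes $Y$ negative, which is impossible. So (c) fails. ∎

The same argument shows that smoothness cannot replace the growth condition in (A5).

**Proposition 14.** *There is a $C^\infty$ plant satisfying (A1) and (A2), with $n=3$, $m=2$ and linear $\gamma$, that has the following property for $d=0$. Consider any finite set $\Phi$ of $C^1$ functions and any input (2) with events of bounded rate. Suppose that $\operatorname{span}\Phi$ is invariant under forward translations, or that the IETs are bounded above. Then $x(t)\not\to0$ for every initial state in a fixed open dense set.*

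*Proof.* Take (18) with a single complex state $z$, $l=1$, $\omega_1=0$ and $\psi(s)=s^2\exp(-1/s^2)$. Then (A1) holds by (19). Let $\xi(0)z(0)\ne0$, and suppose that $s\to0$. Put $N:=p+3$ and $h:=1/(k_0+1)$. By dimension, some $\tau^j$ with $j\le p+1=N-2$ is outside the span of $\Phi$ on $[0,h]$. For small $s$ we have $\psi(s)\le s^{2N}$, so (20) holds.

If the IETs are bounded, short windows recur within a bounded time. If the span is translation invariant, every event-free interval of length $h$ serves as a short window, and one begins within each unit of time. In either case Steps 3 and 4 apply with short windows only. ∎

## IV. EXAMPLES

Both examples are treated analytically.

**Example 1** (An oscillator for which polynomial bases fail). Consider the single-input plant
$$\dot x=\begin{bmatrix}0&-1\\1&0\end{bmatrix}x+\big((u-x_1)^2-\|x\|^4\big)x+d,\qquad\gamma(x)=x_1,$$
where $x_1$ is the first coordinate of $x$. By (19) with $\psi(s)=s^4$, assumptions (A1), (A2) and (A5) hold with $N=2$. Here $\mathcal R=\operatorname{span}\{1,\cos\tau,\sin\tau\}$. By Theorem 10(i), three coefficients per packet give global ISS with a minimum IET.

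Now take the basis $\{1,\tau,\dots,\tau^p\}$ used in the examples of [1], for any $p$. Its span is translation invariant. Its $L^2[0,h]$ distance from $\cos(\tau+\theta)$ is positive and continuous in $\theta$, and so has a positive minimum. In Step 3 above, (22) becomes $x_1(t'+\tau)=s'(\cos(\tau+\theta)+O(s'^2))$, which again gives $\|e\|_{L^2}\ge cs'$. The proof of Proposition 14 then applies with $N=2$. Thus, for $d=0$, no nonzero solution tends to the origin under any such input with events of bounded rate. This includes every ZOH controller with a minimum IET.

**Example 2** (The Van der Pol oscillator of [1]). With the feedback of [1, Example 2], the plant becomes
$$\dot x=\begin{bmatrix}0&1\\-1&-1\end{bmatrix}x+\begin{bmatrix}0\\1\end{bmatrix}e+d.$$
All comparison functions can be taken quadratic, so $N=1$. Theorem 12 selects
$$\Phi=\Big\{1,\ \exp(-\tfrac\tau2)\cos\tfrac{\sqrt3\tau}2,\ \exp(-\tfrac\tau2)\sin\tfrac{\sqrt3\tau}2\Big\}.$$
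For small known $D>0$, choose $h=\bar e=0$ and $\epsilon=\alpha_2(\sqrt D)$. By (9), the ultimate bound is $O(\sqrt D)$. By (8), $\|x(t_k)\|\ge\sqrt D$ for $k\ge1$. Hence $\zeta=O(\sqrt D)$ at all late events, and the late IETs are at least $c\ln(1/D)$. The design in [1] has the smaller ultimate bound $O(D)$, but its IET guarantee is only $O(D)$.

## V. CONCLUSION

For sufficiently smooth plants with gains of finite order, ETPC achieves global ISS with a minimum IET that does not degenerate as the disturbance vanishes. A sufficient basis is determined by the order $N$ and the critical part of the closed loop Jacobian. For the classes $\mathscr P(\Omega,N)$, the condition on the basis is also necessary. This necessity concerns a whole class, and an individual plant may need fewer functions. We have not determined the smallest basis in the presence of nontrivial Jordan blocks, or for classes restricted to a single input.
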